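# A Sharp Growth Condition for the Relaxed Bregman Method in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pierro and Iusem proved that their relaxed Bregman method solves feasible linearly constrained programs whose objective is smooth, strictly convex and of superlinear growth. For inequality constraints in $\mathbb R^n$, $n\ge3$, we determine how far this condition on the recession function can be weakened. The method converges for all differentiable, strictly convex, coercive objectives with a given recession function if and only if that function is the support function of a set with smooth boundary. In particular, it converges for every smoothing of a norm if and only if the norm is strictly convex. Otherwise, for each $\epsilon\in(0,1]$, there is a problem with four inequalities on which the cyclic method, started from zero multipliers, diverges for all relaxation parameters in $[\epsilon,1]$. We also prove divergence for the usual smoothed group norm on a nonsingular system of four equations.

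**Key Words.** Bregman's method, relaxation, recession functions, smoothed norms, dual coordinate ascent, counterexamples.

## 1. Introduction

Our subject is the program

$$\min f(x),\qquad \text{s.t. } Ax\le b, \tag{1}$$

where $A$ has nonzero rows $a^1,\dots,a^m$ and the constraints are consistent. The objective belongs to the class $\mathcal F$ of differentiable, strictly convex functions on $\mathbb R^n$ that attain their minimum.

Bregman's method (Refs. 1 and 2) treats (1) one row at a time. De Pierro and Iusem (Ref. 3) added relaxation parameters in $[\epsilon,1]$ and proved convergence when $f$ is a Bregman function. For $f\in\mathcal F$, this hypothesis amounts to the boundedness of the sets

$$\{x':D(x,x')\le\gamma\},\qquad D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle. \tag{2}$$

Their Theorem 5.1 derives it, for $f$ of class $C^2$, from the growth condition

$$f(x)/\|x\|\to\infty\quad\text{as }\|x\|\to\infty. \tag{3}$$

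Bauschke and Borwein (Ref. 4) later identified boundedness of the sets (2) with openness of the domain of the conjugate $f^*$. Other convergence theorems for dual methods likewise assume superlinear growth (Refs. 5 and 6) or an open dual domain (Ref. 7).

These conditions exclude every function at bounded distance from a norm, such as a smoothed $\ell_p$ or group norm. We ask which behavior at infinity the method really needs. The recession function of $f$ is the support function of a closed convex set $K_f$, and (3) says that $K_f=\mathbb R^n$. We prove three results.

(a) The method converges if $K_f$ has a unique supporting hyperplane at each boundary point where $f^*$ is finite. The sets (2) may be unbounded.

(b) If $n\ge3$, every closed convex neighborhood $K$ of the origin with a nonsmooth boundary point equals $K_f$ for a $C^\infty$ function on which the method diverges. So (a) is the best result that can be stated in terms of the recession function.

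(c) Divergence also occurs for the standard smoothed group norm in $\mathbb R^4$. For each constant relaxation parameter in $(0,2)$, it happens on a suitable nonsingular system of equations, from an open set of starting points.

The nearest published counterexamples known to us concern other phenomena. Powell (Ref. 8) made coordinate descent cycle on a nonconvex function. Bolte and Pauwels (Ref. 9) produced bounded nonconvergent sequences for several methods of smooth convex optimization. Pauwels (Ref. 10) related the continuity axioms for Bregman functions to the shape of the primal domain. Here that domain is the whole space, and the obstruction lies in the dual.

The proof of (a) uses a barrier that the dual iterates cannot cross, a simple relative of Craciun's separating hypersurfaces (Ref. 11). The examples are modeled on electrostatic charge pumps. Two constraints keep one coordinate oscillating, and two others turn the oscillation into a drift toward a nonsmooth point of $K_f$.

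Sections 2 and 3 collect facts on conjugates and describe the method. Sections 4, 5 and 6 prove (a), (b) and (c), and Section 7 discusses their scope. We write $\|\cdot\|$ for the Euclidean norm and $\sigma_K$ for the support function of $K$.

## 2. Recession Functions and Dual Domains

For $f\in\mathcal F$, let

$$f^\infty(p)=\lim_{\theta\to\infty}f(\theta p)/\theta,\qquad K_f=\{y:\langle y,p\rangle\le f^\infty(p)\text{ for all }p\}.$$

**Proposition 2.1.** (i) If $f\in\mathcal F$, then $K_f$ is the closure of $\operatorname{dom}f^*$ and $f^\infty=\sigma_{K_f}$. The map $\nabla f$ is a homeomorphism of $\mathbb R^n$ onto $\Omega=\operatorname{int}K_f$, its inverse is the strictly monotone map $\nabla f^*$, and $0\in\Omega$.

(ii) Let $G$ be a closed proper convex function of superlinear growth, with $0\in\operatorname{int}\operatorname{dom}G$. Suppose that $G$ is differentiable and strictly convex on this interior and has no subgradient on its boundary. Then $f=G^*$ belongs to $\mathcal F$, and $f^*=G$.

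**Proof.** See Ref. 12, Theorems 12.2, 13.3, 26.1 and 26.5. □

**Definition 2.1.** A boundary point of a closed convex set is *smooth* if the set has only one unit outer normal there. The set is smooth if all its boundary points are smooth. In particular, $\mathbb R^n$ is smooth.

**Proposition 2.2.** Let $y^j\in\Omega$ tend to $\bar y\in\partial K_f$, and let $x^j=\nabla f^*(y^j)$. Then $\|x^j\|\to\infty$, and every cluster point of $x^j/\|x^j\|$ is an outer normal to $K_f$ at $\bar y$.

**Proof.** A cluster point $x$ of $\{x^j\}$ would satisfy $\nabla f(x)=\bar y\notin\Omega$, which is impossible. For $v\in\Omega$, divide the inequality $\langle x^j-\nabla f^*(v),y^j-v\rangle\ge0$ by $\|x^j\|$ and pass to the limit. □

**Definition 2.2.** A *smoothing* of a norm is a function in $\mathcal F$ whose difference from that norm is bounded.

For a smoothing, $K_f$ is the dual unit ball and $f^*$ is bounded on it. Hence $D(0,x)=f(0)+f^*(\nabla f(x))$ is bounded on $\mathbb R^n$, so no smoothing of a norm is a Bregman function. Recall also that a norm on $\mathbb R^n$ is strictly convex, meaning that its unit sphere contains no segment, exactly when its dual ball is smooth.

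## 3. The Method in Dual Form

Fix $\epsilon\in(0,1]$ and parameters $\alpha_k\in[\epsilon,1]$. Let the control $i(k)$ be almost cyclic: for some $N$, any $N$ consecutive steps use every row. Start from $z^0\ge0$ with $-A^\top z^0\in\Omega$, for example $z^0=0$. With $i=i(k)$ and $e^i$ the $i$th unit vector, the method of Ref. 3 is

$$y^k=-A^\top z^k,\qquad x^k=\nabla f^*(y^k),\qquad z^{k+1}=z^k-c_ke^i,\qquad c_k=\min\{z^k_i,\beta_k\}, \tag{4}$$

where $\beta_k$ solves

$$\langle a^i,\nabla f^*(y^k+\beta_ka^i)\rangle-b_i=(1-\alpha_k)(\langle a^i,x^k\rangle-b_i). \tag{5}$$

Call a step *full* if $c_k=\beta_k$, and *clipped* otherwise. For equality constraints, $z^k$ is unrestricted and all steps are full.

**Proposition 3.1.** The method is well defined for $f\in\mathcal F$, and every point $y$ of the segment $[y^k,y^{k+1}]$ satisfies

$$c_k\big(\langle a^i,\nabla f^*(y)\rangle-b_i\big)\le0. \tag{6}$$

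A clipped step occurs only if $\langle a^i,x^k\rangle<b_i$, and it gives $z_i^{k+1}=0$.

**Proof.** The convex function $f-\langle y^k,\cdot\rangle$ has a unique minimizer, so it is coercive and attains its minimum on every hyperplane. By the Lagrange condition, the strictly increasing function $c\mapsto\langle a^i,\nabla f^*(y^k+ca^i)\rangle$ therefore takes every real value. Thus (5) has exactly one solution.

By induction $z^k\ge0$, so $c_k$ lies between $0$ and $\beta_k$, and $y^{k+1}\in\Omega$. Since $\alpha_k\le1$, the residual moves toward zero along the segment without changing sign. The remaining assertions follow. □

## 4. Convergence for Smooth Dual Domains

In this section we assume:

**(S)** every point of $\partial K_f$ at which $f^*$ is finite is smooth.

This holds when $\operatorname{dom}f^*$ is open, and also when $K_f$ is smooth.

Interpolate $z^k$ and $y^k$ linearly, and put

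$$\Phi(z)=f^*(-A^\top z)+\langle b,z\rangle .$$

The derivative of $\Phi$ along the $k$th segment is the left side of (6), so $\Phi$ does not increase.

**Proposition 4.1.** Under (S), the sequence $\{x^k\}$ is bounded.

**Proof.** Let $\hat x$ be feasible. Since $\langle b,z\rangle\ge\langle A\hat x,z\rangle$ for $z\ge0$, the interpolated path $y$ stays in

$$\Lambda=\{y:f^*(y)-\langle\hat x,y\rangle\le\Phi(z^0)\}.$$

This set is compact, because $f^*$ is closed and

$$f^*(y)-\langle\hat x,y\rangle\ge\|y\|-\max_{\|v\|\le1}f(\hat x+v).$$

Suppose that $\{x^k\}$ is unbounded. Then $\{y^k\}$ has a cluster point $\bar y\in\Lambda\cap\partial K_f$. Let $\nu$ be the unit outer normal there. The function $u(y)=\langle\nu,\bar y-y\rangle$ is positive on $\Omega$.

Consider any sequence in $\Lambda\cap\Omega$ along which $u\to0$. Each of its cluster points belongs to $\Lambda\cap\partial K_f$ and has $\nu$ as an outer normal. By (S) and Proposition 2.2, $\nabla f^*$ tends to infinity along the sequence, and its direction tends to $\nu$.

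Hence there is $\delta>0$ with the following property. If $y\in\Lambda\cap\Omega$, $u(y)\le\delta$ and $\langle a^i,\nu\rangle\ne0$, then $\langle a^i,\nabla f^*(y)\rangle-b_i$ is nonzero and has the sign of $\langle a^i,\nu\rangle$.

The derivative of $u$ along the path is $-c_k\langle a^{i(k)},\nu\rangle$. By (6), it is nonnegative wherever $u\le\delta$. So $u(y^k)\ge\min\{\delta,u(y^0)\}$ for all $k$, which contradicts $u(\bar y)=0$. □

Once boundedness is known, we can conclude along the lines of Section 4 of Ref. 3.

**Theorem 4.1.** Let $f\in\mathcal F$ satisfy (S), and let the constraints be consistent. For almost cyclic control and $\alpha_k\in[\epsilon,1]$, the sequence $\{x^k\}$ generated by (4)–(5) converges to the solution of (1). The same holds for equality constraints.

**Proof.** Applying (6) at $y^{k+1}$ gives

$$\Phi(z^k)-\Phi(z^{k+1})\ge f^*(y^k)-f^*(y^{k+1})+\langle x^{k+1},y^{k+1}-y^k\rangle=D(x^{k+1},x^k).$$

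Since $\Phi(z^k)\ge-f(\hat x)$, the right side tends to zero. Boundedness and strict convexity then give $x^{k+1}-x^k\to0$.

Let $x^{k_j}\to x^*$, and consider the $N$ steps starting at $k_j$. A full step changes its residual by at least $\epsilon$ times the size of that residual. So, if $\langle a^i,x^*\rangle\ne b_i$, all steps on row $i$ in this window are clipped for large $j$. By Proposition 3.1, $\langle a^i,x^*\rangle<b_i$ and $z_i^{k_j+N}=0$.

Thus $x^*$ is feasible, and $-y^{k_j+N}$ lies in the closed cone generated by the rows active at $x^*$. So does its limit $-\nabla f(x^*)$. Every cluster point is therefore the unique solution of (1).

For equalities the same proofs apply, with no clipped steps and with the span of the rows in place of the cone. □

## 5. Divergence for Nonsmooth Dual Domains

**Theorem 5.1.** Let $n\ge3$ and $\epsilon\in(0,1]$. Let $K\subset\mathbb R^n$ be a closed convex set that contains $0$ in its interior and is not smooth. There exist $f\in\mathcal F$ and a strictly feasible system of four inequalities such that:

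(i) $f$ is $C^\infty$, its Hessian is everywhere positive definite, and $K_f=K$;

(ii) for $z^0=0$, cyclic control and every sequence $\alpha_k\in[\epsilon,1]$, the multipliers $z^k$ converge, but $\|x^k\|\to\infty$.

If $K$ is bounded, $\sup|f-\sigma_K|$ can be made arbitrarily small.

We construct $f^*$ as the sum of an explicit function, which drives the iteration, and a barrier, which gives it the prescribed domain. The proof takes four lemmas.

**Coordinates.** Put

$$M=5/\epsilon^2,\qquad L=M+3/\epsilon,\qquad \mu=300L^2+1,\qquad \Omega=\operatorname{int}K.$$

Let $\bar y$ be a nonsmooth boundary point. Since $0\in\Omega$, there are linearly independent outer normals $\nu_1,\nu_2$ at $\bar y$ with $\langle\nu_i,\bar y\rangle=1$. Since $n\ge3$, there is $d\ne0$ orthogonal to both. We take $d$ so short that $\mu d\in\Omega$.

Choose $p_1$ with $\langle\nu_1,p_1\rangle=-1$ and $\langle\nu_2,p_1\rangle=0$, and let $p_2=\mu d-\bar y-p_1$. Every $y$ has a unique representation

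$$y=\bar y+u_1p_1+u_2p_2+td+s,\qquad s\perp\nu_1,\nu_2,d .$$

Here $u_i=\langle\nu_i,\bar y-y\rangle$, which is positive on $\Omega$. In the coordinates $(u_1,u_2,t,s)$, the origin is $(1,1,-\mu,0)$ and $\mu d$ is $(1,1,0,0)$.

**The constraints.** In their cyclic order, these are

$$\langle -d,x\rangle\le M,\qquad \langle21p_2-19p_1,x\rangle\le0,\qquad \langle -d,x\rangle\le-M,\qquad \langle21p_1-19p_2,x\rangle\le0. \tag{7}$$

They hold strictly when $\langle p_1,x\rangle=\langle p_2,x\rangle=-1$ and $\langle d,x\rangle>M$.

**The driving function.** Let $\eta>0$ be a small number, to be fixed last. Constants in $O(\cdot)$ depend only on $\epsilon$. For $u_1,u_2>0$, write

$$r_i=\sqrt{u_i},\qquad u=u_1+u_2,\qquad \delta=\eta u,\qquad h=r_1-r_2+t,$$

and define

$$g=-2r_1-2r_2+\sqrt{\eta^2\delta^2+h^2}+L\sqrt{\delta^2+t^2}+\|s\|^2. \tag{8}$$

Let $P=h/\sqrt{\eta^2\delta^2+h^2}$ and $Q=t/\sqrt{\delta^2+t^2}$, both in $(-1,1)$. Then

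$$\langle p_1,\nabla g\rangle=-\frac{2-P}{2r_1}+O(\eta),\qquad \langle p_2,\nabla g\rangle=-\frac{2+P}{2r_2}+O(\eta), \tag{9}$$

$$T:=\langle d,\nabla g\rangle=P+LQ. \tag{10}$$

As a function of $t$, $T$ increases strictly from $-L-1$ to $L+1$. Moreover,

$$|T|\le L-2\ \Longrightarrow\ |Q|\le1-1/L\ \Longrightarrow\ |t|\le L\delta. \tag{11}$$

**Lemma 5.1.** The Hessian of $g$ is positive definite.

**Proof.** The function $-r_1-r_2+\sqrt{\eta^2\delta^2+h^2}$ is convex, since it is the maximum over $\xi^2+\zeta^2\le1$ of the convex functions

$$-(1-\xi)r_1-(1+\xi)r_2+\xi t+\zeta\eta\delta .$$

The rest of $g$ is the sum of the convex functions $-r_1-r_2$, $L\sqrt{\delta^2+t^2}$ and $\|s\|^2$. A null vector of the Hessian has zero $u_1$ and $u_2$ components by the first of these. It then has zero $t$ component by the second, and zero $s$ component by the third. □

In the next two lemmas, a step means a full step (5), with $g$ in place of $f^*$ and any parameter $\alpha\in[\epsilon,1]$. Let $\Gamma$ be the set of points with

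$$s=0,\qquad u_1,u_2>0,\qquad u\le2,\qquad |t|\le2L\delta,\qquad |h|\le3L\delta .$$

On $\Gamma$ we have $|r_1-r_2|\le5L\eta u$, and so

$$r_i=\sqrt{u/2}\,(1+O(\eta)). \tag{12}$$

The iterates will rotate through four subsets of $\Gamma$:

$$U_\pm=\{y\in\Gamma:\ |t|\le L\delta,\ \ \pm h\ge\delta/L,\ \ \pm T\ge-M+6/\epsilon\},$$

$$V_\pm=\{y\in\Gamma:\ 0\le\pm h\le\delta/(2L),\ \ \pm T\ge-M+4/\epsilon\}.$$

The map $(u_1,u_2,t)\mapsto(u_2,u_1,-t)$ preserves $g$ and reverses the signs of $h$ and $T$. It exchanges the steps on rows 1 and 3, and those on rows 2 and 4. So only the first half of each lemma needs proof.

**Lemma 5.2.** A step on row 3 takes $V_-$ into $U_+$ and increases $t$. A step on row 1 takes $V_+$ into $U_-$ and decreases $t$. In both cases $t$ changes by at most $3L\delta$.

**Proof.** The step on row 3 changes only the coordinate $t$, and it replaces $T$ by $T'=T+\alpha(M-T)$. On $V_-$ we have $M-T\ge4/\epsilon$, so $T'-T\ge4$. Since $T>-L-1$,

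$$M\ge T'\ge-L-1+2\epsilon M\ge-M+6/\epsilon .$$

By (11), $|t'|\le L\delta$, so $t'-t\le3L\delta$.

Since $P$ changes by less than 2, (10) gives $Q'-Q\ge2/L$. As $Q$ is $1/\delta$-Lipschitz in $t$, we get $t'-t\ge2\delta/L$. Hence $h'=h+t'-t$ lies in $[\delta/L,3L\delta]$. □

**Lemma 5.3.** For small $\eta$, row 4 is violated on $U_+$, and a step on it takes $U_+$ into $V_+$. The same holds for row 2, $U_-$ and $V_-$. If $\delta_0$ is the value of $\delta$ before such a step, then the multiplier changes by at most $L\delta_0$, the value of $u$ decreases, and $r_1+r_2$ decreases by at least $\delta_0/(50L)$.

**Proof.** Take $y\in U_+$, and let $r\le1$ be the value of $\sqrt{u/2}$ at $y$. Along the ray $y-ca^4$, $c\ge0$, the coordinate $u_1$ decreases by $21c$, $u_2$ increases by $19c$, and $t$ is fixed. Thus $u$ decreases, and while $u_1>0$,

$$\frac{dh}{dc}=-\frac{21}{2r_1}-\frac{19}{2r_2}\le-10,\qquad \frac{d(r_1+r_2)}{dc}=-\frac{21}{2r_1}+\frac{19}{2r_2}. \tag{13}$$

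By (12), $u_1$ stays positive for $c\le L\delta_0=2L\eta r^2$. So $h$ reaches zero at some $c^*\le L\delta_0$. On $[0,c^*]$ we have $r_i=r(1+O(\eta))$ and $\delta=\delta_0(1+O(\eta))$, and (9) yields

$$\frac r{20}\langle a^4,\nabla g\rangle=P-\frac1{10}+O(\eta). \tag{14}$$

At $c=0$, the bound $h\ge\delta/L$ gives $P=1-O(\eta^2)$, so the row is violated. At $c^*$ we have $P=0$, so the residual is negative. The step therefore ends in $(0,c^*)$. By (14), its endpoint satisfies

$$0<P\le\tfrac1{10}+\tfrac9{10}(1-\epsilon)+O(\eta)\le1-\epsilon/2 .$$

Consequently,

$$0<h=\eta\delta P/\sqrt{1-P^2}\le\delta/(2L)$$

for small $\eta$. Also $|t|\le L\delta_0\le2L\delta$. During the step, $P$ changes by less than 1 and $Q$ by $O(\eta)$, so $T$ changes by at most 2. Thus the endpoint lies in $V_+$.

Finally, $h$ has decreased by at least $\delta_0/(2L)$. The two derivatives in (13) equal $-(20+O(\eta))/r$ and $-(1+O(\eta))/r$. So $r_1+r_2$ has decreased by at least $1/25$ of that amount. □

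**Lemma 5.4.** Let $C_0\subset\Omega$ be compact. There is a convex $C^\infty$ function $B\ge0$ on $\Omega$ such that:

(i) $B$ vanishes at $0$ and on $\operatorname{conv}(\{\bar y\}\cup C_0)\setminus\{\bar y\}$;

(ii) $\frac d{d\theta}B(\theta y)\to\infty$ as $\theta\uparrow1$, for every $y\in\partial K\setminus\{\bar y\}$;

(iii) $B$ is bounded if $K$ is bounded, and grows superlinearly otherwise.

**Proof.** Take increasing compact convex sets $C_j\subset\Omega$, $j\ge1$, whose interiors cover $\Omega$. Let all of them contain $C_0$ and a fixed ball of radius $2\rho$ about $0$. If $K$ is bounded, require also $(1-2^{-j})K\subset C_j$.

The compact set $K_j=\operatorname{conv}(\{\bar y\}\cup C_j)$ meets $\partial K$ only at $\bar y$. Let $d_j$ be the distance to $K_j$. Choose $\rho_j\in(0,\rho)$ such that $d_j(y)>2\rho_j$ whenever $y\in\partial K$ and $\|y-\bar y\|\ge1/j$.

Let $B_j$ be the convolution of $(d_j-\rho_j)_+$ with a smooth probability density supported in the ball of radius $\rho_j$. Then $B_j$ is smooth and convex, and

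$$(d_j-2\rho_j)_+\le B_j\le d_j. \tag{15}$$

The sum $B=\sum_jB_j$ is locally finite on $\Omega$, and (15) gives (i). For each $J$, it also gives $B(y)\ge J\|y\|-\text{const}$. If $K$ is bounded, it gives $B(y)\le\sum_j2^{-j}\|y\|$. This proves (iii).

For $v\notin K_j$, the unit vector $\nabla d_j(v)$ satisfies

$$\langle\nabla d_j(v),v\rangle\ge\sigma_{K_j}(\nabla d_j(v))\ge2\rho.$$

Averaging, we get $\langle\nabla B_j(y),y\rangle\ge\rho$ whenever $d_j(y)>2\rho_j$. For $y\in\partial K\setminus\{\bar y\}$, this holds for all large $j$. Since every $B_j(\theta y)$ is nondecreasing in $\theta\ge0$, (ii) follows. □

**Proof of Theorem 5.1.** Apply Lemma 5.4 to a closed ball $C_0\subset\Omega$ centered at $\mu d$. By (12), each point of $\Gamma$ has coordinates

$$(u_1,u_2,t)=(u/2)\big((1,1,0)+O(\eta)\big).$$

For small $\eta$, it therefore lies in $\operatorname{conv}(\{\bar y\}\cup C_0)\setminus\{\bar y\}$. Hence $\Gamma\subset\Omega$, and $\nabla B=0$ on $\Gamma\cup\{0\}$.

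*The objective.* Let $G$ be the closure of the function equal to $g+B$ on $\Omega$ and to $+\infty$ elsewhere. For every $y\in\partial K$, the derivative of $G(\theta y)$ tends to infinity as $\theta\uparrow1$. For $y\ne\bar y$, this follows from Lemma 5.4(ii) and the convexity of $g$. For $y=\bar y$, it follows from

$$g(\theta\bar y)=-4\sqrt{1-\theta}+\text{const}\cdot(1-\theta).$$

So $G$ has no subgradient on $\partial K$. It grows superlinearly, by Lemma 5.4(iii) and because $g$ has an affine minorant. Proposition 2.1(ii), Lemma 5.1 and the inverse function theorem now show that $f=G^*$ belongs to $\mathcal F$ and satisfies (i).

The solution of (5) is unique. Hence a full step for $g$ with both endpoints in $\Gamma\cup\{0\}$ is also a full step for $f^*=G$.

*The first step.* At $y^0=0$ we have $h=t=-\mu$ and $\delta=2\eta$, so $T=-L-1+O(\eta)<-M$. Row 1 is violated and the step is full. Since $\epsilon(L+1-M)\ge3$, it ends with

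$$2-L\le T\le-M.$$

By (11), $|t|\le L\delta$. By (10), $Q\le-1/L$, so $h=t\le-\delta/L$. Thus $y^1\in U_-$, and for small $\eta$,

$$z^1_1=\mu+t\ge\mu-2L\eta\ge300L^2. \tag{16}$$

*The later steps.* Suppose for the moment that all steps are taken in full. By Lemmas 5.2 and 5.3, the iterates follow the pattern

$$U_-\xrightarrow{\ 2\ }V_-\xrightarrow{\ 3\ }U_+\xrightarrow{\ 4\ }V_+\xrightarrow{\ 1\ }U_- .$$

The quantity $r_1+r_2$ starts at 2 and stays positive. Summing Lemma 5.3 over all steps on rows 2 and 4 gives

$$\sum\delta_0\le100L. \tag{17}$$

Rows 2, 3 and 4 are violated whenever they are used, so their steps are never clipped. Each later step on row 1 lowers $z_1$ by at most $3L\delta_0$, where $\delta_0$ belongs to the preceding step. By (17), these decrements total at most $300L^2$. By (16), none of them is clipped. So the sequence of full steps is the one generated by (4).

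The same bounds give $\sum|c_k|<\infty$, so $z^k$ converges. By (17), $\delta\to0$. Hence $u\to0$ and $t\to0$, that is, $y^k\to\bar y$. Proposition 2.2 gives $\|x^k\|\to\infty$, which proves (ii).

*Uniform approximation.* If $K$ is bounded, then $G$ is bounded on $K$ and $|f-\sigma_K|\le\sup_K|G|$. Replacing $G$ and $b$ by $\kappa G$ and $\kappa b$, with $\kappa>0$, leaves $z^k$ unchanged and multiplies $x^k$ by $\kappa$. Taking $\kappa$ small proves the last assertion. □

Theorems 4.1 and 5.1 together give the characterization.

**Corollary 5.1.** Let $n\ge3$, let $\epsilon\in(0,1]$, and let $K$ be a closed convex neighborhood of $0$. Method (4)–(5) solves every consistent problem (1) with $f\in\mathcal F$ and $f^\infty=\sigma_K$ if and only if $K$ is smooth.

**Corollary 5.2.** For $n\ge3$, the method solves every consistent problem (1) for every smoothing of a given norm if and only if that norm is strictly convex. For the $\ell_p$ norm, this means $1<p<\infty$.

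## 6. A Smoothed Group Norm

The objective in Theorem 5.1 was built for the purpose, and the first inequality in (7) is redundant. Divergence can occur without either feature. Consider

$$f(x)=\sqrt{1+x_1^2+x_2^2}+\sqrt{1+x_3^2}+\sqrt{1+x_4^2} \tag{18}$$

and, in this order, the equations

$$x_2-x_4=0,\qquad x_1-\lambda x_3=0,\qquad x_2=1,\qquad x_1-x_3=0. \tag{19}$$

For $\lambda\ne1$ the matrix is nonsingular, so every $x^0$ is an admissible starting point. The solution is $(0,1,0,1)$.

**Theorem 6.1.** Let $\alpha\in(0,2)$, and let $\lambda>1$ be sufficiently close to 1, depending on $\alpha$. Apply the cyclic equality method with $\alpha_k=\alpha$ to (18)–(19). For a nonempty open set of starting points, $\|x^k\|$ tends to infinity at least geometrically.

**Proof.** *The steps near infinity.* Write $x=(W/\rho,\,T,\,1/\rho,\,S)$, with $\rho,W>0$. Then $y=\nabla f(x)$ satisfies

$$1-y_1=\rho^2\phi_1,\qquad y_2=\rho\phi_2,\qquad 1-y_3=\rho^2\phi_3 .$$

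The functions $\phi_j(\rho,W,T)$ extend analytically to $\rho=0$, where

$$\phi_1=(1+T^2)/(2W^2),\qquad \phi_2=T/W,\qquad \phi_3=1/2 .$$

A step is uniquely determined by two requirements: $y$ moves parallel to the row, and the residual is multiplied by $1-\alpha$. Let primes denote values after the step.

Rows 1 and 3 preserve $\rho$ and $W/\sqrt{1+T^2}$. Row 1 also preserves $\rho\phi_2+S/\sqrt{1+S^2}$, and gives $T'-S'=(1-\alpha)(T-S)$. Row 3 preserves $S$, and gives $T'-1=(1-\alpha)(T-1)$.

Row 2 preserves $S$. With $\rho'=q\rho$, its other equations are

$$q\phi_2'=\phi_2,\qquad q^2(\lambda\phi_1'+\phi_3')=\lambda\phi_1+\phi_3,\qquad W'-\lambda=(1-\alpha)q(W-\lambda).$$

Row 4 gives the same equations with $\lambda=1$.

At the base point $\rho=0$, $W=T=S=\lambda=1$, all these equations are solved by $W'=T'=S'=q=1$. Keep $\rho=0$ and $\lambda=1$, and put $W=1+w$, $T=1+\tau$, $S=1+\gamma$. The linearized equations have a unique solution, in which $S$ is unchanged and

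$$\begin{aligned}
\text{row 1:}&\quad \Delta\tau=\alpha(\gamma-\tau),&&\Delta w=\Delta\tau/2;\\
\text{row 3:}&\quad \Delta\tau=-\alpha\tau,&&\Delta w=\Delta\tau/2;\\
\text{rows 2, 4:}&\quad \Delta w=-\alpha w,&&\Delta\tau=q-1=\Delta w/2.
\end{aligned} \tag{20}$$

By the implicit function theorem, each step is a smooth function of $(\rho,W,T,S,\lambda)$ near the base point. In particular, a sweep through the four rows changes $S$ by $O(\rho)$.

*An attracting cycle.* For $\gamma=0$, the form

$$w^2-w\tau+\tau^2=(w-\tau/2)^2+\tfrac34\tau^2=(\tau-w/2)^2+\tfrac34w^2$$

does not increase under (20). It survives a sweep unchanged only if $w=\tau=0$. So the linearized sweep is a strict contraction in the corresponding norm. For $\rho=0$, $\lambda=1$ and small $\gamma$, the nonlinear sweep is then a contraction near $(W,T)=(1,1)$. Its periodic orbit agrees with that of (20) up to $O(\gamma^2)$.

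In the variables $(w,\tau-\gamma/2)$, a change of sign exchanges the two halves of the linearized sweep. Its unique periodic orbit therefore changes sign every two steps. On this orbit, let $\Delta$ be the increment of $\tau$ on row 1, let $w_1$ be the value of $w$ after row 1, and let $\tilde\tau$ be the value of $\tau-\gamma/2$ after row 2. Then

$$(2-\alpha)w_1=\Delta/2,\qquad 2\tilde\tau=\Delta-\alpha w_1/2,\qquad \Delta=\alpha(\gamma/2+\tilde\tau),$$

which gives

$$w_1=\frac{2\alpha\gamma}{4(2-\alpha)^2+\alpha^2}.$$

So, for small $\gamma>0$, row 2 has $q=1-\alpha w_1/2+O(\gamma^2)<1$ on the nonlinear periodic orbit.

Fix such a $\gamma$. Take a small closed ball $E$, in the contraction norm, about the fixed point of the sweep. The sweep maps $E$ into its interior. By continuity, there are $\zeta>0$ and $q_0<1$ with the following property. Whenever

$$(W,T)\in E,\qquad 0<\rho\le\zeta,\qquad |S-1-\gamma|\le\zeta,\qquad 1<\lambda\le1+\zeta, \tag{21}$$

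the sweep returns $(W,T)$ to $E$ and has $q\le q_0$ on row 2.

*The drift.* Let $\omega=2-y_1-y_3$. Since $\phi_1+\phi_3=3/2$ at the base point, we may assume that $\rho^2\le\omega\le2\rho^2$ throughout. Rows 1, 3 and 4 preserve $\omega$. Row 2 lowers it by $(1-1/\lambda)(y_3'-y_3)$, and for $\rho\le1/2$,

$$y_3'-y_3=(1+q^2\rho^2)^{-1/2}-(1+\rho^2)^{-1/2}\ge(1-q_0^2)\rho^2/4 .$$

Under (21), a sweep therefore multiplies $\omega$ by at most

$$\vartheta=1-(1-1/\lambda)(1-q_0^2)/8<1.$$

Fix $\lambda$. Start with $(W,T)\in\operatorname{int}E$, $|S-1-\gamma|<\zeta/2$ and $\rho=\rho_0$ small. As long as (21) holds, after $j$ sweeps we have

$$\rho\le\sqrt2\,\rho_0\vartheta^{j/2},$$

and the total change in $S$ is $O(\rho_0/(1-\sqrt\vartheta))$. For small enough $\rho_0$, induction shows that (21) holds at the start of every sweep. These starting points form an open set, and $x_3=1/\rho$ grows at least geometrically. □

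## 7. Final Remarks

Corollary 5.1 concerns all objectives with a given recession function. An individual objective with nonsmooth $K_f$ may still be handled correctly, as Theorem 4.1 shows when $f^*$ is infinite at the nonsmooth points. The objective in Theorem 5.1 depends on $\epsilon$, though not on the sequence $\{\alpha_k\}$.

When $K_f$ is compact and smooth, the proof of Proposition 4.1 works with $K_f$ in place of $\Lambda$ and uses only (6). The iterates are then bounded for every control and all $\alpha_k\in[0,1]$, even if the constraints are inconsistent. This parallels Meshulam's theorem on orthogonal projections onto affine subspaces (Ref. 13; see also Ref. 14).

The sufficiency of smoothness holds in every dimension and for both kinds of constraints. We have proved its necessity only for inequalities and $n\ge3$. The exact criterion in the plane, and the exact criterion for equality constraints, are not determined here.
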